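# On the Delay Threshold of a Quantum Switch with Entanglement Purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum switch can purify entanglement before swapping it (PS) or afterwards (SP). We ask how the least achievable mean request delay of these architectures grows with the number $K$ of users. We assume identical links, Poisson requests, entanglement that lasts one slot, and swaps that are scheduled before their outcomes are known. We identify a threshold $\rho_1$ for the load per user, given by a knapsack formula. Under uniform traffic the optimal delay stays bounded in $K$ below $\rho_1$. Between $\rho_1$ and the capacity $\rho^*$ it grows linearly in $K$, and we determine the coefficient exactly. For PS, $\rho_1=\rho^*$. For SP with probabilistic links and swaps, and with symmetric purification or pumping, $\rho_1<\rho^*$ exactly when a slot has enough link attempts to produce two purified pairs. In that case the optimal delay at the threshold is of order between $\sqrt K$ and $\sqrt{K\log K}$.

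**Index Terms:** Quantum Switch; Entanglement Purification; Delay; Phase Transition

## I. Introduction

Key distribution and distributed quantum computing consume entangled pairs of a guaranteed quality, and they stall while those pairs are being prepared. A quantum switch supplies such pairs to $K$ users. It creates entanglement with each user and joins these links by entanglement swapping as requests arrive.

Most analyses of request scheduling concern the *capacity region*, the set of request rates that can be served with finite backlog. Vasantam and Towsley [2], Dai et al. [3] and Valls et al. [4] determined it under different memory lifetimes. Srikant [5] gave polynomial-time policies that achieve part of it. Iñesta et al. [6] studied sojourn times in a different setting, a star network of one-way repeaters.

Panigrahy et al. [1] added noise and purification to the switch. They characterized the capacity regions of the Purify-and-Swap (PS) and Swap-and-Purify (SP) architectures, and found the PS region larger in their numerical study. For a single path, Jia and Chen [7] gave conditions under which PS has the better fidelity and success probability. These comparisons do not address waiting time. We ask: *can a switch with many users operate anywhere in its capacity region with a delay that does not grow with the number of users?*

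The answer depends on the order of the two operations. Under SP the switch commits link pairs to two particular users before purification. Large commitments are efficient, since the survivors of failed swaps can be purified together. However, they may produce several pairs at once, and these are useful only if several requests of *the same two users* are waiting. With many users, such a coincidence takes a long time. Above a certain load the switch has to wait for it.

This differs from the classical crossbar switch. There, linear delay is the cost of ignoring the queues, and backlog-aware policies avoid it at every fixed load below capacity [8]. Sharper queue-size bounds appear in [9], [10], and recent progress in [11]. Our bounds below the threshold are analogues of those results for random link supplies and unreliable service. To our knowledge, the threshold and the behavior at and above it are new.

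### A. Contributions

For the model of Section II we prove the following.

- We find the load $\rho_1$ below which the backlog per user can be kept bounded, for any traffic matrix with sufficiently small entries. Above $\rho_1$ we prove a lower bound for every policy and every $K$.
- For uniform traffic below capacity, we compute the limit of the optimal delay divided by $K$. It is given by a linear program whose size does not depend on $K$.
- For uniform traffic we determine the delay just below $\rho_1$ up to a logarithmic factor. Under one further condition we do so at and just above $\rho_1$.
- We show that PS has no threshold below capacity. For the protocols of [1], with probabilistic links and swaps, we determine exactly when SP has one, and we verify the further condition in that case.

Several tools come from earlier work. Frames with an overflow queue follow [8], [9], and their cleanup step uses the drift argument for maximal scheduling [12]. The reduction to one batch-service queue [13] is in the spirit of Whittle's relaxation [14], implemented with simulated queues as in [15]. Our way of exposing requests gradually is related to virtual-time access protocols [16] and soft local times [17].

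Section II sets up the model and Section III states the main results. Section IV treats specific protocols, Section V gives numerical values, and Section VI lists open problems.

## II. Technical Preliminaries

### A. Quantum Background

**Entanglement Swapping:** A swap consumes one pair on the link of user $i$ and one on the link of user $j$. With probability $q$ it leaves a pair shared by $i$ and $j$.

**Entanglement Purification:** Purification turns several noisy pairs into a random, smaller number of better pairs. A request is satisfied by a pair of fidelity at least $F^{th}$. The protocol and the number $L$ of rounds needed to meet this target are fixed.

### B. System Model

We use the model of [1] with identical links and Poisson requests.

**Requests:** The numbers $A_{ij}(n)$ of requests for the user pair $\{i,j\}$ in slot $n$ are independent Poisson variables with means $\lambda_{ij}$. The *load* of user $i$ is $\sum_j\lambda_{ij}$, and $\lambda_{\max}=\max_{i,j}\lambda_{ij}$. Traffic is *uniform* with load $\rho$ if every $\lambda_{ij}$ equals $\rho/(K-1)$.

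**Links:** In slot $n$, user $i$ has $T_i(n)$ link pairs available for swapping. These are i.i.d. copies of a variable $T\in\{0,\dots,\alpha\}$, where $\alpha$ is the number of generation attempts per slot.

**Scheduling:** After seeing the queues and links, the switch chooses integers $\pi_{ij}(n)\ge0$ with $\sum_j\pi_{ij}(n)\le T_i(n)$. We call the $\pi_{ij}$ swaps for one user pair a *batch*. A batch of size $\pi$ yields $Y(\pi)\le\pi$ usable pairs, independently of everything else. Yields are reported at the end of the slot, and unused pairs of either kind then expire. Starting from empty queues,

$$Q_{ij}(n+1)=Q_{ij}(n)-D_{ij}(n)+A_{ij}(n),\qquad D_{ij}(n)=\min\{Q_{ij}(n),Y(\pi_{ij}(n))\}.$$

A policy may use the whole history, the rates and randomization. We do not cap $\pi_{ij}$ by the queue length, as the appendix of [1] does. Our lower bounds also cover capped policies.

**Architectures:** Under PS, $T$ counts purified link pairs and $Y(\pi)\sim\mathrm{Bin}(\pi,q)$. Under SP, $T\sim\mathrm{Bin}(\alpha,p)$, where $p$ is the link success probability, and $Y(\pi)$ is the output of purification on $\mathrm{Bin}(\pi,q)$ inputs.

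**Standing Assumptions:** We assume $\mathbb E[Y(T)]>0$ and the following property, which Section IV verifies for the protocols of [1].

> **(S)** $Y(\pi+\pi')$ stochastically dominates the sum of independent copies of $Y(\pi)$ and $Y(\pi')$.

The positive constants $c,C$ depend only on $\alpha$ and the laws of $T$ and $Y(\cdot)$, and may change between occurrences.

## III. Delay Computation: Main Results

The proofs for this section are in the Appendix.

**Definition 1.** The backlog of user $i$ is $W_i(n)=\sum_jQ_{ij}(n)$. The mean backlog of a policy is

$$\overline W=\limsup_{N\to\infty}\frac1{NK}\sum_{n\le N}\sum_i\mathbb E[W_i(n)].$$

For uniform traffic, the *optimal delay* is $\tau_K(\rho)=\inf\overline W/\rho$, the infimum being over all policies. This is the mean delay in the sense of Little's law.

**Definition 2.** A *rule* assigns to each $a\in\{0,\dots,\alpha\}$ a multiset of batch sizes with sum at most $a$. We call its elements *ports*. Its *port vector* $\mathbf m$ lists the expected number $m_\pi$ of ports of each size $\pi$ when $a=T$. Let $\mathcal M$ be the convex hull of the port vectors, and write $|\mathbf m|=\sum_\pi m_\pi$.

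For $l\ge1$ set

$$h_l(\pi)=\mathbb E\min\{Y(\pi),l\},\qquad g_l(\pi)=\sum_{k=1}^{l-1}h_k(\pi),\qquad \rho_l=\max_{\mathbf m\in\mathcal M}\sum_\pi m_\pi h_l(\pi).$$

Then $\rho_1\le\rho_2\le\cdots\le\rho^*:=\rho_\alpha$, and (S) gives $\rho^*=\mathbb E[Y(T)]$. The threshold is the expected value of a knapsack problem:

$$\rho_1=\sum_aP_T(a)\max_{\pi_1+\pi_2+\cdots\le a}\ \sum_k\Pr[Y(\pi_k)\ge1].\tag{1}$$

**Definition 3.** With variables $x_{l\pi}\ge0$ for $1\le l,\pi\le\alpha$, let

$$\Psi(\rho)=\min\Big\{\sum_{l,\pi}x_{l\pi}g_l(\pi)\ :\ \sum_{l,\pi}x_{l\pi}h_l(\pi)=\rho,\ \ \Big(\sum_lx_{l\pi}\Big)_\pi\in\mathcal M\Big\}.\tag{2}$$

The variable $x_{l\pi}$ represents the rate at which a user applies batches of size $\pi$ to queues of length $l$. As the value of a linear program, $\Psi$ is convex, continuous and piecewise linear on $[0,\rho^*]$. It is infinite above $\rho^*$. Since $g_1=0$, it vanishes on $[0,\rho_1]$. Since $h_l\le lh_1\le h_1+g_l$, we also have

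$$\Psi(\rho)\ge\rho-\rho_1.\tag{3}$$

### A. The Threshold

**Theorem 1.**

(a) If every user has load $\rho>0$, then for every $K$ and every policy, $\overline W\ge\Psi(\rho)/\lambda_{\max}$.

(b) For every $\rho<\rho_1$ there are $\lambda_0>0$ and $B_0<\infty$ with the following property. For every $K$ and every traffic matrix with all loads at most $\rho$ and $\lambda_{\max}\le\lambda_0$, some policy has $\overline W\le B_0$.

Thus a load below $\rho_1$ can be spread over arbitrarily many partners with bounded backlog. Above $\rho_1$ the backlog grows at least as fast as $1/\lambda_{\max}$.

### B. Exact Delay above the Threshold

**Theorem 2.** For uniform traffic and every fixed $0<\rho<\rho^*$,

$$\lim_{K\to\infty}\frac{\tau_K(\rho)}K=\frac{\Psi(\rho)}{\rho^2}.$$

The limit is positive exactly when $\rho>\rho_1$.

Together with Theorem 1(a), this shows that $\rho^*$ is the capacity per user of a large switch. Loads in $(\rho_1,\rho^*)$ can be carried, but only with delay proportional to $K$.

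### C. Delay near the Threshold

**Theorem 3.** There are $c,C>0$ such that the following hold for uniform traffic and all $K\ge C$.

(a) If $0\le\epsilon\le1/2$, then $\tau_K((1-\epsilon)\rho_1)\ge c\min\{1/\epsilon,\sqrt K\}$.

(b) If $C/K\le\epsilon\le1/2$, then $\tau_K((1-\epsilon)\rho_1)\le C\epsilon^{-1}\log(1/\epsilon)$.

(c) If $\rho_2>\rho_1$ and $|\rho-\rho_1|\le c$, then $\tau_K(\rho)\le C\big(\sqrt{K\log K}+K(\rho-\rho_1)^+\big)$.

The intuition for the square root is as follows. If a user has backlog $W$, a fraction of order $W/K$ of its requests share a queue with another request. This provides spare service of order $W/K$. A queue with that much spare service has backlog of order $K/W$, so $W$ settles near $\sqrt K$.

## IV. Thresholds of Specific Architectures and Protocols

For PS, property (S) holds with equality. For SP we check the two protocol classes of [1]. Each uses $L\ge1$ rounds with positive success probabilities. Let $n_0\ge2$ be the least number of inputs that can give an output.

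### A. Symmetric Purification Protocols

A round with group size $\kappa\ge2$ and success probability $r$ maps $x$ pairs to $\mathrm{Bin}(\lfloor x/\kappa\rfloor,r)$ pairs. This random map is stochastically increasing and superadditive, and so is the swap map $\pi\mapsto\mathrm{Bin}(\pi,q)$. Both properties survive composition, which proves (S). Here $n_0=\kappa^L$.

### B. Entanglement Pumping

Pumping reads its inputs one at a time. Its state is the number of inputs invested in the current primary pair, and a failure or an output resets the state to $0$. Every path from $0$ to an output visits all the other states. The number of inputs until the next output is therefore stochastically largest from state $0$. Whatever happened on the first $x$ inputs, the next $x'$ yield stochastically at least as much as a fresh run. This proves (S). Here $n_0=L+1$.

### C. Position of the Threshold

**Theorem 4.** Under PS, $\rho_1=\rho^*=q\,\mathbb E[T]$. Under SP with either protocol above, $0<p,q<1$ and $\alpha\ge n_0$:

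- if $\alpha<2n_0$, then $\rho_1=\rho^*$;
- if $\alpha\ge2n_0$, then $\rho_1<\rho_2\le\rho^*$.

*Proof.* Under PS, ports of size $1$ achieve $q\,\mathbb E[T]$ in (1).

Under SP, $Y(\pi)\le\lfloor\pi/n_0\rfloor$. If $\alpha<2n_0$, all yields are at most $1$, so $\rho_1=\rho^*$.

If $\alpha\ge2n_0$, then $P_T(2n_0)>0$. For $a=2n_0$ the maximum in (1) is $\max\{h_1(2n_0),2h_1(n_0)\}$. It suffices to show that $h_2(2n_0)=\mathbb E[Y(2n_0)]$ exceeds both terms. It exceeds the first because $\Pr[Y(2n_0)=2]>0$.

For the second, let $y(x)$ be the mean output of purification on $x$ inputs, and let $B,B'$ be independent $\mathrm{Bin}(n_0,q)$ variables. Then $y(B+B')\ge y(B)+y(B')$. The inequality is strict when $B=n_0-1$ and $B'=1$, which has positive probability. ∎

In the last case, Theorems 2 and 3 give the following picture for uniform traffic at a fixed load, with each architecture measured against its own $\rho_1$ and $\rho^*$.

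| Architecture | Load | Optimal delay as $K\to\infty$ |
|---|---|---|
| PS | $0<\rho<\rho^*$ | bounded |
| SP | $0<\rho<\rho_1$ | bounded |
| SP | $\rho=\rho_1$ | between $c\sqrt K$ and $C\sqrt{K\log K}$ |
| SP | $\rho_1<\rho<\rho^*$ | $(1+o(1))\,K\,\Psi(\rho)/\rho^2$ |

The two bounded rows use Theorem 1(b).

## V. Numerical Results

The values below are evaluations of the formulas, not simulations.

**Size of the gap:** Take the parameters $\alpha=10$, $p=0.9$, $F_{link}=0.9$ and $F^{th}=0.85$ of [1], with Werner links and DEJMPS purification. One round suffices in both architectures. Its success probability is $r\approx0.876$ under PS and $r\approx0.782$ under SP. Under SP, $h_1(\pi)=1-\mathbb E[(1-r)^{\lfloor B/2\rfloor}]$ with $B\sim\mathrm{Bin}(\pi,q)$.

| $q$ | SP threshold $\rho_1$ | SP capacity $\rho^*$ | Ratio | PS capacity |
|---|---|---|---|---|
| 0.9 | 2.77 | 2.97 | 0.93 | 3.37 |
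| 0.5 | 1.21 | 1.56 | 0.78 | 1.87 |

At the linear-optics value $q=0.5$, the top 22% of the SP capacity requires linear delay. At $\rho=1.5$, Theorem 1(a) and (3) give a delay of at least $0.127(K-1)$ slots.

**Capacity and delay can disagree:** Take $\alpha=5$, $q=0.9$, $p=F_{link}=1-\delta$ and $F^{th}=1-3\delta/2$. For small $\delta$ both architectures need one round. As $\delta\to0$, the SP threshold tends to $1.782$, the PS capacity to $1.8$, and the SP capacity to $1.918$. So SP has the larger capacity. Yet at load $1.79$ its optimal delay is linear in $K$, while that of PS is bounded.

## VI. Conclusion and Open Problems

Purifying after the swap can split the capacity region of a large switch into a part with bounded delay and a part with linear delay. Purifying first cannot.

Our bounds near the threshold leave logarithmic gaps, and we do not know whether the critical delay is exactly of order $\sqrt K$. Our policies use the arrival rates, and the delay of the max-weight policies of [1] remains open. It would also be useful to know how the threshold moves with longer memories, or with purification feedback within a slot.

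## VII. Appendix

Write $\|\cdot\|$ for the $L^2$ norm. Set $h_l(\pi)=g_l(\pi)=0$ when $l=0$ or $\pi=0$.

### A. Proofs of Theorems 1(a) and 3(a)

We may assume $\overline W<\infty$. Since $W_i$ falls by at most $\alpha$ per slot, this forces $\mathbb E[W_i(N)]=o(N)$.

For integers $l,y\ge0$ we have $\binom l2-\binom{(l-y)^+}2=\sum_{k=1}^{l-1}\min\{y,k\}$. Hence service in slot $n$ lowers $\mathbb E\binom{Q_{ij}}2$ by $\mathbb E[g_{Q_{ij}(n)}(\pi_{ij}(n))]$. Arrivals raise it by

$$\lambda_{ij}\mathbb E[Q_{ij}(n)-D_{ij}(n)]+\lambda_{ij}^2/2\le\lambda_{ij}\mathbb E[Q_{ij}(n+1)].$$

It starts at zero and stays nonnegative, so

$$\sum_{n<N}\sum_j\mathbb E[g_{Q_{ij}(n)}(\pi_{ij}(n))]\le\lambda_{\max}\sum_{n\le N}\mathbb E[W_i(n)].\tag{4}$$

**Theorem 1(a).** Fix $i$. Let $x_{l\pi}$ be the average over $0\le n<N$ of the expected number of $j$ with $\min\{Q_{ij}(n),\alpha\}=l$ and $\pi_{ij}(n)=\pi$.

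Given the past, the other links and the policy's coins, the batch sizes counted here are a function of $T_i(n)$, and so form a rule. Hence $(\sum_lx_{l\pi})_\pi\in\mathcal M$. Counting departures gives $\sum x_{l\pi}h_l(\pi)=\rho-\mathbb E[W_i(N)]/N$. Since $g_l$ is nondecreasing in $l$, (2) and (4) yield

$$\Psi\big(\rho-\mathbb E[W_i(N)]/N\big)\le\frac{\lambda_{\max}}N\sum_{n\le N}\mathbb E[W_i(n)].$$

Average over $i$ and let $N\to\infty$, using the lower semicontinuity of $\Psi$. ∎

**Theorem 3(a).** Put $\rho=(1-\epsilon)\rho_1$ and fix $i$. Let $A(n)=\sum_jA_{ij}(n)$. Let $S(n)$ count the $j$ with $D_{ij}(n)\ge1$, and let $G(n)=\sum_jD_{ij}(n)-S(n)\ge0$.

The conditional mean $\bar S(n)$ of $S(n)$, given the earlier slots, is at most $\rho_1$ by (1). Since $h_l-h_1\le g_l$, the mean of $G(n)$ is at most the $n$th term on the left of (4).

Fix $t$ and $k\ge1$, and let

$$M=\sum_{n=t}^{t+k-1}\big(A(n)-\rho-S(n)+\bar S(n)\big).$$

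The queue recursion and nonnegativity of the left side give

$$W_i(t+k)+\sum_{n=t}^{t+k-1}G(n)\ge M^+-\epsilon\rho_1k.$$

The terms of $M$ are martingale differences with bounded fourth moments, and $A(n)$ is independent of $S(n)$ and the past. Thus $\mathbb E[M^2]\ge\rho k$, and Burkholder's inequality gives $\mathbb E[M^4]\le Ck^2$. By Hölder's inequality,

$$\mathbb E[M^+]=\tfrac12\mathbb E|M|\ge\tfrac12\,\mathbb E[M^2]^{3/2}\,\mathbb E[M^4]^{-1/2}\ge c_1\sqrt k.$$

Averaging over $t$ and $i$, and applying (4), gives

$$\Big(1+\frac{\rho k}{K-1}\Big)\overline W\ge c_1\sqrt k-\epsilon\rho_1k.$$

Take $k=\min\{K-1,\lfloor(c_1/(2\epsilon\rho_1))^2\rfloor\}$. If $k\ge1$, the claim follows. Otherwise $\epsilon\ge c$, and the trivial bound $\tau_K\ge1$ suffices. ∎

### B. From a Finite Horizon to the Long Run

We use two conventions when constructing policies.

First, a policy may keep its own records in which some successes are not credited. The true queues never exceed the recorded ones.

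Second, a policy may give one user pair several batches in a slot, with independent yields. It schedules one batch of the total size. By (S), the separate yields can be coupled so that their sum is at most the true yield, and the policy samples them from this coupling.

We also use the following consequence of Cauchy–Schwarz:

$$0\le F\le A\quad\Longrightarrow\quad\mathbb E[F^2]\le\big(\mathbb E[F]\,\mathbb E[A^3]\big)^{1/2}.\tag{5}$$

Let $s_0=\Pr[Y(\min\{T_1,T_2\})\ge1]>0$.

**Lemma 1.** Let all loads be at most $\rho$, and let $b$ divide $N$. Suppose that for the rates $(1+1/b)\lambda_{ij}$ some policy satisfies, for all $i$,

$$\max_{n\le N}\mathbb E[W_i(n)]\le B,\qquad \|W_i(N)\|\le\Gamma\le\frac{s_0N}{8b}.$$

Then for the rates $\lambda_{ij}$ some policy has $\overline W\le B+\rho+4b\Gamma^2/(s_0N)$.

*Proof.* A frame has $R=N/b$ blocks, each consisting of one cleanup slot followed by $b$ working slots. A request that becomes available in a cleanup slot is held until a uniformly chosen working slot of that block. The working slots then see independent Poisson arrivals at the increased rates.

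In each frame, run the given policy afresh on the working slots. Requests of the current frame contribute at most $B+\rho$ to the mean backlog. Those unserved at the end of the frame become *old*.

Let $O_i$ count the old requests of user $i$, and put $O=\frac12\sum_iO_i$ and $V=\sum_iO_i^2$. In a cleanup slot, order the old requests at random. Select each one that precedes all others sharing a user with it, and give it a batch of size $\min\{T_i,T_j\}$.

A request for $\{i,j\}$ is served with probability at least $s_0/(O_i+O_j)$, and its service lowers $V$ by at least $O_i+O_j$. So the slot lowers $V$ by at least $s_0O$ in expectation.

Let $\bar O$ be the average of $O$ at the starts of the frame's cleanup slots. Within a frame $O$ does not increase, so its final value is at most $\bar O$. The newly old requests are independent of the existing ones. They therefore raise $\mathbb E[V]$ by at most $4\Gamma\,\mathbb E[\bar O]+K\Gamma^2$.

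The expected change of $V$ over a frame is thus at most $-\frac12s_0R\,\mathbb E[\bar O]+K\Gamma^2$. Summing over frames bounds the long-run average of $2\mathbb E[\bar O]/K$ by $4\Gamma^2/(s_0R)$. ∎

### C. Proof of Theorem 1(b)

Choose $b$ and numbers $\rho'',\phi$ with $\rho'=(1+1/b)\rho<\rho''<\phi<\rho_1$.

**One slot.** We claim that for all large $d$, and every simple graph on the users with maximum degree at most $d$, a randomized schedule serves each edge with probability $\phi/d$.

Use a rule attaining $\rho_1$, with port vector $\mathbf m$. Each edge picks $(\pi,k,k')$ uniformly from $\{1,\dots,\alpha\}^3$. It is *live* if its first endpoint has a $k$th port of size $\pi$ and its second has a $k'$th. The edge is live with size $\pi$ with probability $m_\pi^2/\alpha^3$. Given this, the number of other live edges at either of its ports is dominated by $\mathrm{Bin}(\lfloor d\rfloor,m_\pi/\alpha^3)$.

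For each $\pi$ with $m_\pi>0$, the live edges form a simple graph on the ports of size $\pi$. Delete the ports of degree above $\Delta_\pi=(1+\delta)dm_\pi/\alpha^3$. By Vizing's theorem [18], a simple graph of maximum degree at most $\Delta_\pi$ splits into $\lfloor\Delta_\pi\rfloor+1$ matchings. Execute a uniformly chosen one.

As $d\to\infty$, each edge receives a batch of size $\pi$ with probability at least $(1-o(1))m_\pi/((1+\delta)d)$. For small $\delta$ and large $d$, its success probability is therefore at least $\phi/d$. Withholding credit at random gives equality.

**One epoch.** Split $N=Jw$ slots into $J$ epochs of length $w$, a multiple of $b$, and set $\lambda_0=w^{-2}$. Each epoch serves the requests of the preceding epoch. Below, $o(\cdot)$ refers to $w\to\infty$ with $J$ fixed, uniformly in $K$ and the traffic.

Abandon every request that shares its user pair with another request of its epoch, or that involves a user with more than $\rho''w$ requests in that epoch. By the Poisson property, a user loses $o(w)$ requests in expectation. The remaining requests form a simple graph.

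For $t=0,\dots,w$ put $d_t=\phi(w-t)+w/J$. In slot $t<w$, abandon all edges of any user whose degree exceeds $d_t$, and apply the claim with $d=d_t$.

Since $1-\phi/d_t=d_{t+1}/d_t$, the ratio of a user's degree to $d_t$ is at most $\rho''/\phi<1$ plus a martingale that starts at zero and has increments bounded by $\alpha J/w$. By Doob's inequality, the ratio ever exceeds $1$ with probability $o(1)$. So each edge is abandoned with probability $o(1)$, and a user ends the epoch with at most $w/J+o(w)$ of these requests unserved in expectation.

It follows that $\mathbb E[W_i(N)]\le CN/J$ for large $w$. Applying (5), with $A$ the user's total arrivals, gives $\|W_i(N)\|\le CNJ^{-1/4}$. Fix $J$ large and then $w$ large, and apply Lemma 1 with $B=\rho'N$. ∎

### D. Random Pairing of Ports

The remaining proofs use the symmetry of uniform traffic. Fix a rule, a size $\pi$ with $m_\pi>0$, and $\eta\in(0,1/2]$.

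Within a slot, the scheduler simulates the following process in continuous time. Each user pair has a rate-one Poisson clock, which runs while both users have a free port of size $\pi$. A ring takes one such port from each user. The process stops when at most $k=\lfloor\eta m_\pi K/\alpha\rfloor$ users have a free port. Let $X$ be the running time of a given clock.

**Lemma 2.** If $K\ge C/\eta$, then

$$(1-\eta)m_\pi\le(K-1)\mathbb E[X]\le m_\pi,\qquad \mathbb E[X^2]\le CK^{-2}\log(1/\eta).$$

*Proof.* There are finitely many rules, so $m_\pi\ge c$ and $k\ge1$. By symmetry, the expected number of rings is $\binom K2\mathbb E[X]$. Each ring takes two ports. There are $Km_\pi$ ports on average, and at most $\alpha k\le\eta m_\pi K$ remain. This proves the first statement.

Each clock runs on an initial interval of time, and $X^2=\int_0^X2t\,dt$. Hence $\binom K2\mathbb E[X^2]$ is twice the expected sum of the ring times.

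While the process runs with $f$ free ports, at least $\max\{2,f/\alpha\}$ users have one. The total ring rate is then at least $f^2/(4\alpha^2)$. At most one ring occurs with exactly $f$ ports free, and its time contributes at most $\sum_{f'\ge f}4\alpha^2/f'^2\le4\alpha^2/(f-1)$ in expectation. Summing over $k<f\le\alpha K$ gives at most $C\log(1/\eta)$. ∎

**Stations.** We now make the clocks ring on actual demands. A *job* is a demand for one batch of size $\pi$. A *station* receives *cells* at deterministic times. Each cell belongs to a user pair and holds a job with probability $\beta<1$, independently of the other cells and of the ports.

Put $\beta^*=-\log(1-\beta)$. The scheduler gives each cell a rate-one exponential mark $\xi$, conditioned on $\xi\le\beta^*$ if the cell holds a job and on $\xi>\beta^*$ otherwise. Unconditionally, the marks are i.i.d. exponential.

While a pair's clock runs, it scans that pair's oldest open cell at unit speed, from $0$ to $\min\{\xi,\beta^*\}$, resuming where it last stopped. If it reaches $\xi$, the clock rings and the job is executed on the two ports. At either endpoint the cell closes. When no cell is open, the clock uses an auxiliary Poisson process, and the ports it takes are wasted.

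The *history of the station* consists of its ports, scanned portions and auxiliary rings. It excludes the unscanned portions. By memorylessness, every running clock rings at rate one with respect to this history. So in each slot the pairing has the law of Lemma 2, independently of the station's past.

### E. Proof of Theorem 2

The lower bound is Theorem 1(a). For the upper bound, put $\rho'=(1+1/b)\rho$ and $\rho''=(1+1/b)\rho'$, with $b$ so large that $\rho''\le\rho^*$. Take a minimizer of (2) at $\rho''$, with port vector $\mathbf m$, and let $x$ be this minimizer divided by $\rho''$. For $0\le k\le\alpha$ define

$$y_k=\sum_{l>k}\sum_\pi x_{l\pi}\Pr[Y(\pi)\ge l-k].\tag{6}$$

Exchanging sums gives $\sum_ky_k=\sum x_{l\pi}h_l(\pi)=1$ and $\sum_kky_k=\sum x_{l\pi}g_l(\pi)=\Psi(\rho'')/\rho''$.

We work at load $\rho'$ over $N=bJK$ slots, with epochs of length $w=\lceil\delta K\rceil$. Constants in $O(\cdot)$ may depend on $\rho$, $b$ and $J$, and $o(1)$ refers to $K\to\infty$. Put

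$$\mu=\frac{\rho'w}{K-1},\qquad \nu=1-e^{-\mu},\qquad Z=1+\nu\sum_{l,\pi}x_{l\pi}.$$

**Counters.** Each user pair has a simulated counter, which takes one action per epoch. Its initial state and action have the joint law

$$\Pr[k,\text{listen}]=y_k/Z,\qquad \Pr[l,\text{batch }\pi]=\nu x_{l\pi}/Z.$$

Later actions are drawn from the corresponding conditional law given the state. A listening counter rises by one if any request arrives for the pair during the epoch. All other arrivals are *ignored*. A batch action takes the counter from $l$ to $(l-Y(\pi))^+$, using the true yield if the batch is executed and a simulated yield if it is missed.

Either way the yield is a fresh sample, so the counters are independent Markov chains. By (6), the probability flows in the two directions across the cut between $k$ and $k+1$ both equal $\nu y_k/Z$. The chains are therefore stationary. A counter is at most $\alpha$ and has mean at most $\Psi(\rho'')/\rho''+O(\delta)$. The mean number of ignored arrivals per pair and epoch is $\mu-\nu/Z=O(\delta^2)$.

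**Execution.** In each slot draw a rule at random so that the mean port vector is $\mathbf m$. For each epoch and size $\pi$ use a new station with one cell per pair, and take $\eta=1/(2b+2)$. Its job probability satisfies

$$\beta\le\frac{\mu m_\pi}{\rho''}=\frac b{b+1}\cdot\frac{wm_\pi}{K-1}.$$

By Lemma 2, a clock's running time in the epoch has mean at least $(1-\eta)wm_\pi/(K-1)$ and variance $O(1/K)$. Since $1-\eta>b/(b+1)$, for small $\delta$ and large $K$ this mean exceeds $\beta^*$ by a positive amount independent of $K$. A job is missed only if the running time is below $\beta^*$. By Chebyshev's inequality this has probability $o(1)$.

**Backlog.** Let $F$ be the positive part of a pair's true queue minus its counter. It is at most the sum of the ignored arrivals, the current epoch's arrivals, and $\alpha$ times the number of missed batches. There are $O(1/\delta)$ epochs, so $\mathbb E[F]=O(\delta)+o(1)$ throughout the horizon.

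Also, $F$ is at most the pair's total arrivals, a Poisson variable with mean $O(1)$. By (5), $\|F\|\le1$ for small $\delta$ and large $K$.

For large $J$, Lemma 1 therefore applies with $\Gamma=(\alpha+1)K$, and

$$\limsup_{K\to\infty}\frac{\rho\,\tau_K(\rho)}K\le\frac{\Psi(\rho'')}{\rho''}+O(\delta)+\frac{4(\alpha+1)^2}{s_0J}.$$

Let $\delta\to0$, then $J\to\infty$, then $b\to\infty$. ∎

### F. Proofs of Theorems 3(b) and 3(c)

**Lemma 3.** Suppose a station receives one cell per pair at the start of each epoch, and cells expire after $H\ge2$ epochs. Suppose a clock's running time $X$ in an epoch is independent of the station's past, with $\mathbb E[X]\ge\beta>0$ and $2\operatorname{Var}X+2\beta^2\mathbb E[X]\le v$. Then the number of a user's jobs that expire in the first $J$ epochs has $L^2$ norm at most $u+\sqrt u$, where

$$u=K\Big(2H\beta+\frac{Jv}{(H-1)\beta}\Big).$$

*Proof.* Given the station's history, an open cell with unscanned length $y$ holds a job with probability $z=1-e^{-y}\le\beta$. Call $z$ its *mass*. During scanning, $z$ decreases at rate $1-z$ and jumps to zero at rate one.

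Fix a pair. Until its total mass reaches zero, the mass removed in epoch $t$ equals the running time plus the martingale $\int z\,(d\mathcal N-ds)$, where $\mathcal N$ counts rings and $s$ is running time. Set $z=0$ when no cell is open. Given the past, the final value $M_t$ of this martingale has mean zero and second moment at most $\beta^2\mathbb E[X]$.

Let $\ell_t$ be the mass that expires at the end of epoch $t$, and let $Z_t$ be the mass that remains. Then

$$Z_t+\ell_t=(Z_{t-1}+\beta-X_t-M_t)^+\le\big|Z_{t-1}+\mathbb E[X]-X_t-M_t\big|.$$

Put $\zeta=(H-1)\beta$. Cells are scanned oldest first, so $Z_t\le\zeta$, with equality whenever $\ell_t>0$. Writing $\mathcal F_t$ for the station's history, we obtain

$$\mathbb E[Z_t^2+2\zeta\ell_t\mid\mathcal F_{t-1}]\le Z_{t-1}^2+v.$$

Summing, and using $\ell_t\le\beta$, gives

$$\mathbb E\Big[\sum_{s=t}^J\ell_s\ \Big|\ \mathcal F_t\Big]\le a:=\beta+\frac\zeta2+\frac{Jv}{2\zeta}.$$

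Since $(\sum_t\ell_t)^2\le2\sum_t\ell_t\sum_{s\ge t}\ell_s$, it follows that $\|\sum_t\ell_t\|\le\sqrt2\,a$. The total expired mass $S$ over a user's pairs therefore has $\|S\|\le u$.

Given the station's entire history, the expired cells hold jobs independently, with probabilities equal to their masses. The number of expired jobs thus has second moment at most $\mathbb E[S^2]+\mathbb E[S]\le u^2+u$. ∎

Put $\gamma=(\rho_2-\rho_1)/(6\alpha)\in[0,1/6]$.

**Lemma 4.** Consider uniform load $\rho'$. Let $0<\eta\le1/2$ and $K\ge C/\eta$, and let $w\ge1$ be an integer such that

$$\mu:=\frac{\rho'w}{K-1}\le1,\qquad \rho'(1-\gamma\mu)\le(1-\eta)\rho_1.\tag{7}$$

Set $\sigma^2=\log(1/\eta)+w^2/K$. For every $N\ge w$ some policy satisfies

$$\|W_i(n)\|\le C\big(w+\sigma\sqrt N+N\mu^2\big)\qquad\text{for all }i\text{ and }n\le N.$$

*Proof.* Use $J=\lceil N/w\rceil$ epochs of length $w$. The requests of one pair in one epoch form a *group*. Abandon all groups with three or more requests. For each group, the number of requests abandoned has first and second moments at most $C\mu^3$. Their total at a user therefore has norm at most $C(1+N\mu^2)$.

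**Stages.** Let $\mathbf m^1$ and $\mathbf m^2$ be the port vectors of rules attaining $\rho_1$ and $\rho_2$. Each remaining group issues jobs one after another until all its requests are credited.

- The first job of a group of two has a size drawn from $\mathbf m^2/|\mathbf m^2|$ and earns credit $\min\{Y,2\}$.
- Every other job has a size drawn from $\mathbf m^1/|\mathbf m^1|$ and earns credit $\min\{Y,1\}$.

*Stage* $s=(k,j)$ handles the $j$th job of groups that began with $k\in\{1,2\}$ requests. Let $\mathbf m^s$ be its port vector, and let $\beta_s$ be the probability that a given group reaches it. Omit stages with $\beta_s=0$. The number of jobs of a group has a geometric tail, so $\beta_s\le C\mu\theta^j$ for a constant $\theta<1$.

The expected total credit of a group is at most $\mu$. That is,

$$\rho_1\sum_s\frac{\beta_s}{|\mathbf m^s|}+(\rho_2-\rho_1)\frac{\beta_{(2,1)}}{|\mathbf m^2|}\le\mu.$$

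Here $\beta_{(2,1)}=\mu^2e^{-\mu}/2\ge\mu^2/6$ and $|\mathbf m^2|\le\alpha$. By (7), the numbers

$$f_s=\frac{(K-1)\beta_s}{(1-\eta)\,w\,|\mathbf m^s|}$$

therefore sum to at most one. Assign each slot independently to stage $s$ with probability $f_s$. That stage applies its rule and runs one station for each size $\pi$ with $m^s_\pi>0$.

**Independence.** A group enters its first stage when its epoch ends. It stays in stage $s$ for exactly $H_s$ epochs, a number chosen below, whether or not its job is executed early. If the job expires, the scheduler simulates its yield and the group continues on that basis.

Every yield is a fresh sample, and no scheduling decision uses it before its stage ends. We may therefore regard all sizes and yields as drawn in advance, independently for each group. Each station then receives independent cells at deterministic times, with $\beta=\beta_sm^s_\pi/|\mathbf m^s|\ge c\beta_s$. Different stations are dependent, but we combine their bounds only through the triangle inequality.

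**Backlog.** By Lemma 2, the running time of a clock in an epoch satisfies $\beta\le\mathbb E[X]\le2\beta$ and $\operatorname{Var}X\le C\beta_s\log(1/\eta)/K$. Lemma 3 applies with $v_s=C\beta_s\sigma^2/K$. Choose $H_s=1+\lceil\sqrt{Jv_s}/\beta_s\rceil$. Then

$$u\le CK\big(\beta_s+\sqrt{Jv_s}\big)\le C\theta^{j/2}\big(w+\sigma\sqrt N\big).$$

The number of a user's groups currently in stage $s$ is binomial with mean at most $KH_s\beta_s$. This mean obeys the same bound as $u$.

A waiting request belongs to the current epoch, to an abandoned group, to a group in some stage, or to a group with an expired job. The first kind contributes norm at most $Cw$. Groups of the last two kinds hold at most two requests each. Summing the resulting geometric series over the stages proves the lemma. ∎

**Completion of the proofs.** Put $b=\lceil1/\eta\rceil$ and $\rho'=(1+1/b)\rho$. Suppose that Lemma 4 applies and that $\mu^2\le c_2\eta$ for a sufficiently small constant $c_2$.

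Take $N=b\lceil C_2(w+b\sigma^2)\rceil$ with $C_2$ large. The bound of Lemma 4 is then at most

$$C\big(C_2^{-1}+C_2^{-1/2}+2c_2\big)\frac Nb\le\frac{s_0N}{8b}.$$

Lemma 1 gives, at load $\rho$,

$$\overline W\le C\Big(w+\frac{\log(1/\eta)+w^2/K}\eta\Big).\tag{8}$$

For (b), take $w=1$ and $\eta=\epsilon/2$. Then $\rho'\le(1-\eta)\rho_1$ and $\mu\le C/K$. All the conditions hold when $\epsilon\ge C/K$, and (8) is the claimed bound.

For (c), we have $\gamma>0$. Take

$$\mu_0=\sqrt{\frac{\log K}K}+\frac{4(\rho-\rho_1)^+}{\gamma\rho_1},\qquad \eta=\frac{\gamma\mu_0}4,\qquad w=\Big\lceil\frac{\mu_0(K-1)}{\rho'}\Big\rceil.$$

For large $K$ and small $|\rho-\rho_1|$, the number $\mu_0$ is small and $\mu_0\le\mu\le2\mu_0$. Hence $\mu\le1$, $\mu^2\le c_2\eta$ and $K\ge C/\eta$. Moreover $\rho\le(1+\eta)\rho_1$, so

$$\rho'(1-\gamma\mu)\le(1+\eta)^2(1-4\eta)\rho_1\le(1-\eta)\rho_1.$$

This is (7). Since $\log K\le K\mu_0^2$, the bound (8) becomes $\overline W\le CK\mu_0$. Dividing by $\rho$ proves (c). ∎
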